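# A Short Convergence Proof for the Discrete Extended Baum-Welch Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanevsky, Nahamoo, Sainath and Ramabhadran stated a convergence theorem for the discrete Extended Baum-Welch (EBW) recursion. For a continuously differentiable objective on a relatively open subset X of the probability simplex, the EBW constant can be chosen at each point so that the objective grows and every limit point in X is a fixed point. We give a short, self-contained proof. The constant is the first positive integer D whose update is feasible and gains more than 1/D². The points where a given D passes this test form an open set, and each visit to that set gains more than 1/D², so the set contains no limit point. The proof uses no compactness argument, mean value theorem, Lipschitz bound or general convergence theorem.

**Index Terms**: EBW, growth transformation, convergence, line search

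## 1. Introduction

The discrete EBW recursion was introduced in [1] to maximize rational functions of probability distributions. It depends on a constant D, and at a given non-fixed point it increases a general smooth objective once D is large enough [2]. Kanevsky, Nahamoo, Sainath and Ramabhadran [3, Theorem 1] went on to state that the constants can be chosen so that limit points of the iteration are fixed points. Their argument exhausts the domain by compact sets, selects a constant on each through a finite covering, and joins the resulting maps. The selection step fails for some continuously differentiable objectives (Section 4.2), but the theorem is true.

An EBW update is a step along the replicator direction, so the theorem can also be approached by line search methods. The shortest earlier route we know is the textbook analysis of Armijo's rule [4], [5, Propositions 1.2.1 and 2.2.1]. There one assumes a non-stationary limit point and shows that the step sizes tend to zero along a subsequence. One then returns to the last rejected steps, applies the mean value theorem to them, and passes to the limit along a convergent subsequence of directions. For replicator steps in particular, Bomze, Mertikopoulos, Schachinger and Staudigl [6] assume a Lipschitz gradient and bound the Armijo steps from below.

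In this paper we remove the analysis of step sizes and of rejected steps altogether. Our acceptance test is strict, and its margin depends on D alone. Strictness makes acceptance an open condition, so one derivative computation at a single point gives a fixed gain on a whole neighborhood. This proves the theorem of [3] for every continuously differentiable objective on a relatively open subset X of the simplex. The conclusion concerns limit points in X, which means all limit points when X is the whole simplex.

The ingredients have a history. That a locally uniform gain excludes limit points is the principle behind the convergence theorems of Zangwill [7] and Polak [8]. Margins quadratic in the step size come from derivative-free line searches [9]. The variance identity (3) below is classical for replicator dynamics; compare [6, (2.10)]. Our contribution is the short argument that combines these ideas, and no result from the references is needed to check it.

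Section 2 defines the recursion and the rule for D. Section 3 outlines the proof and compares the statement with that of [3]. Section 4 gives examples and Section 5 concludes. The Appendix contains the full proof.

## 2. Discrete EBW

### 2.1. Definition

Let

$$S=\Big\{\beta\in\mathbb R^n:\ \beta_i\ge 0,\ \sum_i\beta_i=1\Big\},\qquad S_0=\{\beta\in S:\ \beta_i>0\text{ for all }i\}.$$

Throughout, $X\subset S$ is open relative to $S$. The function $f$ is differentiable at each point of $X$, and its gradient is continuous on $X$. For $\beta\in X$ write

$$a_i=\frac{\partial f}{\partial\beta_i}(\beta),\qquad \bar a=\sum_i\beta_ia_i,\qquad v_i=\beta_i(a_i-\bar a).$$

When $\bar a+D\neq0$, the EBW update is

$$T_D(\beta)_i=\frac{\beta_i(a_i+D)}{\bar a+D},\tag{1}$$

or equivalently

$$T_D(\beta)=\beta+\frac{v}{\bar a+D}.\tag{2}$$

We call $\beta$ *stationary* if $v=0$. By (2), these are the fixed points of $T_D$, whichever $D$ is used. Since $\sum_i v_i=0$,

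$$\nabla f(\beta)\cdot v=\sum_i(a_i-\bar a)v_i=\sum_i\beta_i(a_i-\bar a)^2=:V(\beta),\tag{3}$$

and $V(\beta)>0$ unless $\beta$ is stationary.

### 2.2. Choice of the constant

We say that a positive integer $D$ is *accepted* at $\beta\in X$ if

$$D+\min_i a_i>0,\qquad T_D(\beta)\in X,\qquad f(T_D(\beta))>f(\beta)+\frac1{D^2}.\tag{4}$$

Define

$$T(\beta)=\begin{cases}\beta&\text{if }\beta\text{ is stationary},\\ T_D(\beta)\text{ for the least }D\text{ accepted at }\beta&\text{otherwise.}\end{cases}\tag{5}$$

## 3. Outline of convergence proof

Let $U_D$ be the set of points at which $D$ is accepted. This set is open. At a non-stationary point the gain is asymptotic to $V(\beta)/D$, which eventually exceeds $1/D^2$, so the sets $U_D$ cover the non-stationary points. Every visit to $U_D$ raises $f$ by more than $1/D^2$. An orbit along which $f$ is bounded therefore visits $U_D$ only finitely often and has no limit point there.

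Theorem 1 of the Appendix contains Theorem 1 of [3], as the following comparison shows.

**Hypotheses.** In [3], $X$ is an increasing union of compact sets $C_i$, and each point of $C_i$ lies in an open ball whose intersection with $S$ is contained in $C_i$. This makes $X$ open relative to $S$, which is all we use. The further assumption in [3] that $T_D(\beta)\in X$ for large $D$ is not needed.

**The transformation.** The three conclusions listed in [3] would be satisfied by the identity map. The intended transformation, which is the one constructed there, performs an EBW update at each point. Our $T$ does so, and its fixed points are exactly those of the EBW recursion.

**Limit points.** Read literally, the ball condition makes each $C_i$ both open and closed in the connected set $S$. A nonempty $X$ then equals $S$, and our theorem covers every limit point. The corollary in [3] also uses $X=S\setminus P$ with $P$ finite, and makes an exception for limit points in $P$, where $T$ is undefined. Our theorem covers that case with the same exception.

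## 4. Examples

Let $n=2$, $t=\beta_1$ and $f(\beta)=\varphi(t)$. Then (2) becomes

$$t\ \mapsto\ t+\frac{t(1-t)\varphi'(t)}{t\varphi'(t)+D}.$$

### 4.1. Growth alone is not enough

Take $\varphi(t)=t$, start at $t=1/2$, and use $D=2^{k+1}$ at step $k=0,1,\dots$. Each increment is positive and at most $1/(4D)$. The limit thus lies in $(1/2,3/4]$ and is not stationary. Some control of the constants, such as (5), is necessary.

### 4.2. No bounded choice of the constant suffices

Take $\varphi(t)=-|t-1/2|^{3/2}$, which is continuously differentiable. At $t=1/2+u$ with $0<u<1/4$ we have

$$|t\varphi'(t)|<1,\qquad t(1-t)|\varphi'(t)|\ge\sqrt u/4.$$

For $|D|\le M$, the update, when defined, moves $t$ by at least $\sqrt u/(4M+4)$. This exceeds $2u$ for small $u$, so the new point is farther from $1/2$ and $f$ decreases. Hence [3, Lemma 4], which asserts that one constant gives growth on a whole compact set, fails under continuous differentiability alone.

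### 4.3. Limit points on the boundary

Take $\varphi(t)=t$ again. If $X=\{\beta\in S:t<1/2\}$, every increasing orbit in $X$ that starts at $t>0$ converges to a point of $(0,1/2]$. No such point is stationary, even with $f$ regarded as a function on all of $S$. So the theorem cannot be extended to limit points outside $X$.

If instead $X=S$, Theorem 1 shows that the orbits of $T$ from $S_0$ converge to $(1,0)$, where $a_1\ne a_2$. On the boundary of $S$, the phrase "critical point" in [3, Corollary 1] must therefore refer to the positive coordinates only. Our Corollary 1 is stated in this way.

## 5. Conclusions

For a continuously differentiable objective on a relatively open subset $X$ of the simplex, rule (5) gives an EBW growth transformation whose limit points in $X$ are fixed. The proof rests on the openness of a strict acceptance test and one directional derivative. The rule was chosen to keep the proof short, and we make no claim about its rate of convergence.

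## 6. References

[1] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems," *IEEE Trans. Information Theory*, vol. 37, 1991.

[2] D. Kanevsky, "A generalization of the Baum algorithm to functions on non-linear manifolds," in *Proc. ICASSP*, 1995.

[3] D. Kanevsky, D. Nahamoo, T. N. Sainath and B. Ramabhadran, "Convergence of Line Search A-Function methods," in *Proc. Interspeech*, 2011.

[4] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives," *Pacific J. Math.*, vol. 16, 1966.

[5] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[6] I. M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl, "Hessian barrier algorithms for linearly constrained optimization problems," *SIAM J. Optimization*, vol. 29, pp. 2100–2127, 2019. arXiv:1809.09449.

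[7] W. I. Zangwill, "Convergence conditions for nonlinear programming algorithms," *Management Science*, vol. 16, 1969.

[8] E. Polak, "On the convergence of optimization algorithms," *Revue française d'informatique et de recherche opérationnelle*, vol. 3, no. R1, pp. 17–34, 1969.

[9] R. De Leone, M. Gaudioso and L. Grippo, "Stopping criteria for linesearch methods without derivatives," *Mathematical Programming*, vol. 30, 1984.

## 7. Appendix: Convergence proof

Open sets are taken relative to $S$. A limit point of a sequence is the limit of a subsequence.

**Lemma 1** *The sets $U_D=\{\beta\in X: (4)\text{ holds}\}$, $D=1,2,\dots$, are open, and their union is the set of non-stationary points of $X$.*

**Proof** The first condition in (4) defines an open subset of $X$. On this subset $\bar a+D>0$, and (1) is a continuous map into $S$. Since $X$ is open and $f$ is continuous on $X$, the other two conditions are open as well.

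A stationary point has zero gain, so it lies in no $U_D$. Fix a non-stationary $\beta$ and let $D\to\infty$. The first condition in (4) eventually holds. So does the second, because $T_D(\beta)\to\beta$ within $S$. So does the third, because (2) and (3) give

$$D\,\big[f(T_D(\beta))-f(\beta)\big]\ \longrightarrow\ V(\beta)>0,$$

while $D\cdot D^{-2}\to0$. ∎

**Theorem 1** *Let $f$ be continuously differentiable on a relatively open set $X\subset S$. Then (5) defines a transformation $T$ whose fixed points are exactly the stationary points, and:*

1. *$T(X)\subset X$.*
2. *$f(T(\beta))>f(\beta)$ whenever $T(\beta)\neq\beta$.*
3. *For each $\beta\in X$, every limit point in $X$ of the sequence $T^k(\beta)$ is a fixed point of $T$. If $X=S$, this applies to all limit points.*

**Proof** By Lemma 1, $T$ is well defined. Statements 1 and 2 and the description of the fixed points follow from (4). At a point $x\in U_D$ the least accepted integer is at most $D$, so

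$$f(T(x))>f(x)+1/D^2\qquad\text{for all }x\in U_D.\tag{6}$$

Let $p\in X$ be a limit point of the orbit $T^k(\beta)$. The values $f(T^k(\beta))$ are nondecreasing and a subsequence tends to $f(p)$, so they are bounded. By (6), the orbit lies in any given $U_D$ for only finitely many $k$. Since $U_D$ is open, $p\notin U_D$. This holds for every $D$, so $p$ is stationary by Lemma 1. ∎

**Corollary 1** *Let $P\subset S$ be closed, for example finite. Let $f$ be continuously differentiable on $X=S\setminus P$, and let $\beta\in S_0\setminus P$. Then:*

1. *The iterates $T^k(\beta)$ remain in $S_0\setminus P$, and $f$ increases strictly whenever the iterate changes.*
2. *Every limit point $p$ either belongs to $P$ or satisfies $a_i(p)=\bar a(p)$ for all $i$ with $p_i>0$.*

*A limit point $p\in S_0\setminus P$ is thus a critical point of the Lagrangian $f(\beta)-\lambda(\sum_i\beta_i-1)$, with $\lambda=\bar a(p)$. If in addition $f$ is twice differentiable at $p$ with negative definite Hessian $H$, then $p$ is a strict local maximum of $f$ on $S$.*

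**Proof** By (1) and the first condition in (4), positive coordinates stay positive. The rest of statements 1 and 2 is Theorem 1.

At a limit point $p\in S_0\setminus P$ all the $a_i(p)$ equal $\lambda$. If $p+h\in S$, then $\sum_i h_i=0$ and so $\nabla f(p)\cdot h=0$. Taylor's formula gives

$$f(p+h)-f(p)=\tfrac12h^{\mathsf T}Hh+o(|h|^2),$$

which is negative for small $h\ne0$. ∎
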